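\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Question}
\newtheorem{example}{Example}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\vro}{v^{\mathrm{RO}}}
\newcommand{\ueta}{\underline{\eta}}
\title{The Maximum Value of Human Expertise\\ in Assortment Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A belief that the optimal value of a problem with unknown parameters is not
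large can improve worst-case guarantees. The largest such improvement is the
\emph{value of human expertise} of \citet{sturt2026}. We ask how large this
value can be in the application that motivated it, where a store optimizes
against all random utility models that fit the sales data from $m$ past
assortments. With two past assortments, we prove that the value is at most
25\% of the revenue of the best past assortment, and that this bound is tight.
With $m$ past assortments, we prove that it is at most $(m-1)/2$ times that
revenue, and that this bound is asymptotically tight. The extremal examples use
data from which robust optimization certifies no improvement at all. The same
bounds govern the benefit of randomizing over assortments.
\end{abstract}

\section{Introduction}

Suppose a store has tried a few assortments and recorded the share of customers
who bought each product. Many choice models fit these records, and it may be
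that no new assortment beats the old ones under all of them. The store's owner,
however, knows the neighborhood and is confident that no assortment could earn
more than a certain amount. This belief eliminates some choice models, and a new
assortment may beat the old ones under all that remain. \emph{How much
guaranteed revenue can such a belief add to the sales data?}

\citet{sturt2026} introduced a framework for beliefs of this kind and called the
largest gain they can produce the \emph{value of human expertise}. That paper
proves that, under a convexity assumption, this value equals the minimax gap of
the underlying robust optimization problem. It also gives an example with two
past assortments in which the value is 13.7\% of the revenue of the best past
assortment.

These results leave the size of the gap unknown. In a general max-min problem it
can be arbitrarily large. Uncertainty sets built from sales data are special,
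because they constrain only the distribution of choices from each past
assortment separately. It is therefore unclear whether 13.7\% is near the limit,
and whether longer sales histories leave less room for expertise or more.

\subsection{Contributions}

We bound the value of human expertise in terms of the number of past
assortments. Our upper bounds hold for any number of products and any revenues.

\paragraph{Many past assortments.}
With $m$ past assortments, the value of human expertise is at most $(m-1)/2$
times the revenue of the best past assortment (Theorem~\ref{thm:upper} in
\S\ref{sec:upper}). It can be $(1-o(1))m/2$ times that revenue, even when robust
optimization cannot improve on the best past assortment
(Theorem~\ref{thm:lower} in \S\ref{sec:lower}). Sales data can thus prove that a
store could multiply its revenue by about $m/2$ without identifying any
assortment that increases it.

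\paragraph{Loose beliefs.}
Linear growth in $m$ already occurs when only two products generate revenue. In
that example, a belief certifies an improvement even if it exceeds the tightest
belief consistent with the data by a factor of almost two
(Proposition~\ref{prop:loose} in \S\ref{sec:loose}).

\paragraph{Two past assortments.}
For $m=2$, the maximum value of human expertise is exactly 25\% of the revenue
of the best past assortment (Theorem~\ref{thm:two} in \S\ref{sec:two}). The
proof reduces the set of all consistent choice models to a budget uncertainty
set. The bound is attained by changing the prices in the example of
\citet{sturt2026}.

\subsection{Related Literature}

\paragraph{Robust assortment optimization.}
The uncertainty set we study is due to \citet{farias2013}. \citet{sturt2025}
analyzes the resulting robust problem by grouping customers according to their
choices from the past assortments. That paper shows that some optimal assortment
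has a threshold structure, and it gives a polynomial-time algorithm for two past
assortments. We borrow both the grouping and the threshold assortments in
\S\ref{sec:two}. We are not aware of earlier bounds on the minimax gap for this
uncertainty set in terms of $m$, beyond the example of
\citet[\S4]{sturt2026}. The value of a different source of information, a single
experiment, is studied by \citet{ahmad2026}.

\paragraph{Randomized assortments.}
The minimax gap is also the gain in worst-case revenue from offering a random
assortment. \citet{wang2024} introduced randomization into robust assortment
optimization and showed that it can help under several choice models, including
ranking-based models. Randomization can also help when the choice model is known
and there are side constraints \citep{elhousni2024}. Our results give the
largest possible benefit when assortments are unconstrained and the uncertainty
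comes from sales data.

\paragraph{Combinatorial constructions.}
Theorem~\ref{thm:lower} draws on three known ideas. Encoding independent sets
through geometrically increasing prices comes from the hardness proof of
\citet{aouad2018} for a known choice model. Our test assortments use the
superimposed codes of \citet{kautz1964}. Our graph is built from a discrete
version of the Borsuk graphs of \citet{erdos1967}, whose relatives are a
standard source of integrality gaps \citep{alon1998}. The new step is to make a
small number of past assortments force a graph structure on \emph{every}
consistent choice model.

\section{Assortment Optimization with Human Expertise}

\subsection{Problem Setting}

There are products $1,\ldots,n$ with revenues $r_i\ge0$, and a no-purchase
option $0$ with $r_0=0$. An \emph{assortment} is a subset of $\{0,\ldots,n\}$
that contains $0$. A \emph{random utility model} $\Prb$ is a probability
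distribution over rankings of $\{0,\ldots,n\}$. We call a ranking of positive
probability a \emph{customer}, and we refer to probabilities as \emph{masses}. A
customer chooses her highest-ranked element of the offered assortment and pays
its revenue. The expected revenue of an assortment $S$ is denoted by
$R(S,\Prb)$. We specify a ranking by listing its top entries. The list is
followed by $0$, if $0$ is not already listed, and then by the other products in
any order.

An \emph{instance} consists of revenues, past assortments $S_1,\ldots,S_m$, and
the choice probabilities from each past assortment. Its uncertainty set $\U$ is
the polytope of random utility models that reproduce these probabilities, and we
require that $\U\neq\emptyset$. The revenue $R_j=R(S_j,\Prb)$ is the same for
all $\Prb\in\U$, and we let $R^\star=\max_jR_j$.

\subsection{The Value of Human Expertise}

A belief that no assortment earns more than $\eta$ reduces the uncertainty set
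to $\U_\eta=\{\Prb\in\U:\max_SR(S,\Prb)\le\eta\}$. Define
\[
\vro=\max_S\min_{\Prb\in\U}R(S,\Prb)
\qquad\text{and}\qquad
\ueta=\min_{\Prb\in\U}\max_SR(S,\Prb).
\]
Then $R^\star\le\vro\le\ueta$, and $\U_\eta$ is nonempty exactly when
$\eta\ge\ueta$. The value of human expertise is
\[
\Delta=\max_{\eta\ge\ueta}\,\max_S\min_{\Prb\in\U_\eta}R(S,\Prb)-\vro.
\]
Because $\U$ is compact and convex and $R(S,\cdot)$ is linear,
\citet[Corollary~2]{sturt2026} applies and gives
\[
\Delta=\ueta-\vro.
\]

Let $\Lambda_m$ be the supremum of $\Delta/R^\star$ over instances with at most
$m$ past assortments and $R^\star>0$. Allowing zero or tied revenues does not
affect $\Lambda_m$, since perturbing each revenue by at most $\delta$ changes
$R^\star$, $\vro$, and $\ueta$ by at most $\delta$. We answer two questions.

\begin{question}\label{q:many}
How does $\Lambda_m$ grow with $m$?
\end{question}
\begin{question}\label{q:two}
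What is $\Lambda_2$?
\end{question}

All of our examples satisfy $\vro=R^\star$, so the answers are the same if
$\Delta$ is normalized by $\vro$.

\section{Many Past Assortments}\label{sec:many}

In this section, we answer Question~\ref{q:many}. We prove an upper bound in
\S\ref{sec:upper} and an asymptotically matching lower bound in
\S\ref{sec:lower}. In \S\ref{sec:loose}, we consider loose beliefs.

\subsection{Upper Bound}\label{sec:upper}

To \emph{demote} a set of products in a ranking is to move them to the bottom,
keeping the order of the other elements. If each customer demotes only products
that she chooses from no past assortment, then the model stays in $\U$. After
all such products are demoted, no assortment earns more than $\sum_jR_j$. Hence
$\Delta\le\sum_jR_j-\vro$. The following theorem halves this bound.

\begin{theorem}\label{thm:upper}
Every instance satisfies
\[
\Delta\le\frac12\Big(\sum_{j=1}^mR_j-\vro\Big)\le\frac{m-1}{2}R^\star.
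\]
\end{theorem}

\begin{proof}
By the minimax theorem, there is a distribution $\mu$ over assortments such that
$\Exp_{S\sim\mu}R(S,\Prb)\ge\ueta$ for all $\Prb\in\U$. Define the majority
assortment $M=\{i:\mu(i\in S)>1/2\}$, and let $\Prb^*$ minimize $R(M,\cdot)$
over $\U$.

Fix a customer of $\Prb^*$. Let $Q$ consist of $0$ and her choices from
$S_1,\ldots,S_m$. Let $i^*$ be her choice from $M$, and let $i'$ be her choice
from $M\cap Q$. Demoting everything outside $Q$ would keep the model in $\U$ and
make her choose $i'$ from $M$. The optimality of $\Prb^*$ therefore implies that
$r_{i'}\ge r_{i^*}$.

Now demote everything outside $Q\cup\{i^*\}$ instead, and let $q_i$ be the
probability that the modified customer chooses $i$ from $S\sim\mu$. Demoted
products have $q_i=0$. If she ranks $i$ above $i^*$, then $i\notin M$, so
$q_i\le\mu(i\in S)\le1/2$. If she ranks $i$ below $i^*$, then
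$q_i\le\mu(i^*\notin S)<1/2$. We claim that
\begin{equation}\label{eq:half}
\sum_iq_ir_i\le\frac12r_{i^*}+\frac12\sum_{i\in Q}r_i.
\end{equation}
If $i^*\in Q$, this follows from $q_{i^*}\le1$ and $q_i\le1/2$ for $i\ne i^*$.
If $i^*\notin Q$, then $i'\neq i^*$, and
\[
q_{i^*}r_{i^*}+q_{i'}r_{i'}\le r_{i^*}+q_{i'}(r_{i'}-r_{i^*})
\le\tfrac12(r_{i^*}+r_{i'}).
\]
Bounding the other terms by $r_i/2$ again gives \eqref{eq:half}.

Modifying every customer in this way yields a model $\Prb'\in\U$. The average of
$\sum_{i\in Q}r_i$ over customers is at most $\sum_jR_j$, so averaging
\eqref{eq:half} gives
\[
\ueta\le\Exp_{S\sim\mu}R(S,\Prb')\le\frac12R(M,\Prb^*)+\frac12\sum_jR_j
\le\frac12\vro+\frac12\sum_jR_j.
\]
Subtracting $\vro$ proves the first inequality of the theorem. The second
follows from $R_j\le R^\star\le\vro$.
\end{proof}

The proof never alters a customer's choices from the past assortments. The first
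inequality therefore extends to noisy data. It holds whenever $\U$ is defined by
closed convex constraints on the past choice probabilities, with $\sum_jR_j$
replaced by its maximum over $\U$.

\subsection{Lower Bound}\label{sec:lower}

We next show that the factor $1/2$ cannot be improved.

\begin{theorem}\label{thm:lower}
For all sufficiently large $m$, there is an instance with at most $m$ past
assortments such that $\vro=R^\star>0$ and
\[
\Delta\ge\Big(\frac m2-O\big(m^{2/3}(\ln m)^{1/3}\big)\Big)R^\star.
\]
\end{theorem}

The proof converts a graph into sales data. The robust optimal value of the
resulting instance is governed by independent sets of the graph, whereas $\ueta$
is bounded below using cuts. We write $\iota(G)$ for the size of a largest
independent set of $G$.

\begin{lemma}\label{lem:graph}
Let $G$ be a $k$-colorable graph on $N\ge2$ vertices, none of them isolated.
Suppose there is a random vertex set $T$ such that
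$\Pr[v\in T,\,v'\notin T]\ge\gamma$ for every ordered pair $(v,v')$ of adjacent
vertices. Then there is an instance with at most $k+\lceil21\ln N\rceil+2$ past
assortments such that
\[
\vro=R^\star=\iota(G)+1\qquad\text{and}\qquad\ueta\ge\gamma N.
\]
\end{lemma}

\begin{proof}
Let the vertices be $1,\ldots,N$, the edge set be $E$, and the color classes be
$V_1,\ldots,V_k$. Set $\epsilon=N^{-2}$ and $d=\lceil21\ln N\rceil$.

\emph{Step 1: The instance.} There are vertex sets $W_1,\ldots,W_d$ such that
\begin{equation}\label{eq:tests}
\text{for each edge $e$ and vertex $v\notin e$, some $W_\ell$ contains $v$ and
is disjoint from $e$.}
\end{equation}
Indeed, if each vertex is placed in each set independently with probability
$1/3$, then \eqref{eq:tests} fails with probability at most
$N^3(1-4/27)^d<1$. Let $E_\ell$ be the set of edges that meet $W_\ell$.

For each vertex $v$, create a product $h_v$ with revenue $\epsilon^{-v}$. Create
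products $g_e$ for $e\in E$ and $t_1,\ldots,t_d$ with revenue zero, and a
product $f$ with revenue $\iota(G)+1$. The data are given below, with all
remaining probability assigned to the no-purchase option.
\begin{center}
\begin{tabular}{lll}
\toprule
Name & Past assortment & Choice probabilities\\
\midrule
Baseline & $\{0,f\}$ & $1$ for $f$\\
Edge & $\{0\}\cup\{g_e:e\in E\}$ & $1/|E|$ for each $g_e$\\
Test $\ell\le d$ & $\{0,t_\ell\}\cup\{g_e:e\in E_\ell\}\cup\{h_v:v\in W_\ell\}$
 & $|E_\ell|/|E|$ for $t_\ell$\\
Color $j\le k$ & $\{0\}\cup\{h_v:v\in V_j\}$ & $\epsilon^v$ for each $h_v$\\
\bottomrule
\end{tabular}
\end{center}
Color assortment $j$ earns $|V_j|\le\iota(G)$, and the edge and test assortments
earn zero. Hence $R^\star=\iota(G)+1$.

\emph{Step 2: A family of consistent models.} Let $\nu$ map each vertex to one
of its neighbors. For $v=N,\ldots,1$, define
\[
w_v=\epsilon^v-\sum_{v'>v:\,\nu(v')=v}w_{v'}.
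\]
Since $\sum_{v'>v}\epsilon^{v'}\le\epsilon^v$, induction gives
$0\le w_v\le\epsilon^v$. In particular, $\sum_vw_v\le2\epsilon\le1/|E|$.

The model $\Prb_\nu$ has a block of customers of mass $1/|E|$ for each edge $e$.
Their list consists of $f$, then the products $t_\ell$ with $e\in E_\ell$, then
$g_e$. For each vertex $v$, select a cohort of mass $w_v$ inside the block of
the edge $\{v,\nu(v)\}$, with all cohorts disjoint. Extend the list of cohort
$v$ by $(h_{\nu(v)},h_v)$ if $\nu(v)<v$, and by $(h_v)$ otherwise.

This model reproduces the baseline and edge data. From test $\ell$, block $e$
buys $t_\ell$ if $e\in E_\ell$, and otherwise finds none of its listed products.
Since $v$ and $\nu(v)$ have different colors, $h_v$ is bought from its color
assortment by all customers who list it. Their mass is $\epsilon^v$ by the
definition of $w_v$. Thus $\Prb_\nu\in\U$.

\emph{Step 3: The robust optimal value.} Fix an assortment $S$. If $f\in S$,
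then $R(S,\Prb_\nu)=R^\star$ for every $\nu$. Otherwise, let
$J=\{v:h_v\in S\}$, and let $I$ be the set of vertices in $J$ that have no
smaller neighbor in $J$. The set $I$ is independent. Choose $\nu$ so that it
maps each vertex of $J\setminus I$ to a smaller neighbor in $J$.

Under $\Prb_\nu$, only the cohorts generate revenue, and a member of cohort $v$
pays at most $\epsilon^{-v}$. If $v\notin I$, then she does not buy $h_v$, so she
pays at most $\epsilon^{1-v}$. Hence
$R(S,\Prb_\nu)\le|I|+N\epsilon\le R^\star$. We conclude that $\vro=R^\star$.

\emph{Step 4: The min-max value.} Fix any $\Prb\in\U$, and say that a customer
belongs to $e$ if she buys $g_e$ from the edge assortment. Such a customer
prefers $g_e$ to $0$, so she buys something from test $\ell$ whenever
$e\in E_\ell$. The customers who belong to edges in $E_\ell$ have mass
$|E_\ell|/|E|$, and therefore they account for all purchases from test $\ell$.
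Every other customer prefers $0$ to each $h_v$ with $v\in W_\ell$. By
\eqref{eq:tests}, a customer who belongs to $e$ thus prefers $0$ to every $h_v$
with $v\notin e$.

Offer the random assortment $S_T=\{0\}\cup\{h_v:v\in T\}$. By the color data, a
mass of at least $\epsilon^v$ prefers $h_v$ to $0$. Each of these customers
belongs to some edge $\{v,v'\}$, and she buys $h_v$ whenever $v\in T$ and
$v'\notin T$. Therefore
\[
\max_SR(S,\Prb)\ge\Exp\,R(S_T,\Prb)\ge\sum_{v=1}^N\epsilon^{-v}\epsilon^v\gamma
=\gamma N.\qedhere
\]
\end{proof}

It remains to find a $k$-colorable graph with $\iota(G)\approx N/k$,
$\gamma\approx1/2$, and $\ln N=o(k)$. We use the theorem of
\citet{kleitman1966}: for integers $s\ge0$ and $D>2s$, a subset of $\{0,1\}^D$
with Hamming diameter at most $2s$ has at most $\sum_{i=0}^s\binom Di$ elements.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\tau=\lceil(m/\ln m)^{1/3}\rceil$, $\lambda=\lceil2\ln m\rceil$, and
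\[
D=2\tau^2\lambda,\qquad s=(\tau^2-\tau)\lambda,\qquad
k=m-2-\lceil21\ln(m2^D)\rceil.
\]
Both $m-k$ and $m/\tau$ are $O(m^{2/3}(\ln m)^{1/3})$, so $k\ge2$ for large $m$.
Let $G$ have vertex set $\{0,1\}^D\times\{1,\ldots,k\}$, so that $N=k2^D$. Join
$(y,j)$ and $(y',j')$ when $j\neq j'$ and the Hamming distance between $y$ and
$y'$ exceeds $2s$. The second coordinate is a proper coloring, and no vertex is
isolated because $2s<D$.

Choose a coordinate $i$ and a bit $\xi$ independently and uniformly at random,
and let $T=\{(y,j):y_i=\xi\}$. Adjacent vertices differ in more than $2s$ of the
$D$ coordinates, so we may take $\gamma=s/D=\frac12(1-1/\tau)$.

Given an independent set, let $Y$ be the set of strings that appear in it with
at least two colors. Any two strings in $Y$ appear with different colors, so $Y$
has diameter at most $2s$. Kleitman's theorem and Hoeffding's inequality give
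\[
|Y|\le\sum_{i=0}^s\binom Di\le2^De^{-2(D/2-s)^2/D}=2^De^{-\lambda}
\le\frac{2^D}{m^2}.
\]
The independent set has at most $2^D+k|Y|$ vertices. Since $k\le m\le2^D$, it
follows that $\iota(G)+1\le2^D(1+2/m)$. Lemma~\ref{lem:graph} now yields an
instance with at most $m$ past assortments, $\vro=R^\star$, and
\[
\frac{\Delta}{R^\star}\ge\frac k2\cdot\frac{1-1/\tau}{1+2/m}-1
=\frac m2-O\big(m^{2/3}(\ln m)^{1/3}\big).\qedhere
\]
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lower} together answer
Question~\ref{q:many}.

\begin{corollary}
$\Lambda_1=0$ and $\lim_{m\to\infty}\Lambda_m/m=1/2$.
\end{corollary}

\subsection{Loose Beliefs}\label{sec:loose}

The instances of Theorem~\ref{thm:lower} have very many products with widely
spread revenues, and $\Delta$ refers to the tightest belief that the data allow.
The next proposition shows that linear growth needs none of these features. Its
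proof is in Appendix~\ref{app:loose}.

\begin{proposition}\label{prop:loose}
For every integer $k\ge2$, there is an instance with $3k+1$ past assortments and
$3k+3$ products, in which two products have revenues $1$ and $k$ and the rest
have revenue zero, such that
\[
\vro=R^\star>0\qquad\text{and}\qquad
\frac k2R^\star\le\ueta\le\frac{k+2}{2}R^\star.
\]
Moreover, a single assortment $S$ satisfies
$\min_{\Prb\in\U_\eta}R(S,\Prb)\ge kR^\star-\eta$ for all $\eta\ge\ueta$.
\end{proposition}

In this instance, every belief with $\ueta\le\eta<(k-1)R^\star$ certifies that
$S$ beats the best past assortment. For large $k$, this range extends almost to
$2\ueta$.

\section{Two Past Assortments}\label{sec:two}

In this section, we answer Question~\ref{q:two}. We state the result in
\S\ref{sec:two:main}, develop a reduction in \S\ref{sec:two:reduction}, and
complete the proof in \S\ref{sec:two:proof}.

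\subsection{Main Result}\label{sec:two:main}

Theorem~\ref{thm:upper} gives $\Lambda_2\le1/2$. The exact value is half of
that.

\begin{theorem}\label{thm:two}
Every instance with two past assortments satisfies $\Delta\le R^\star/4$, and
some instance with $\vro=R^\star>0$ attains equality. In particular,
$\Lambda_2=1/4$.
\end{theorem}

The following example attains the bound. Its assortments and sales data are
those of \citet[\S4.1]{sturt2026}, and only the revenues differ.

\begin{example}\label{ex:tight}
Let $(r_1,r_2,r_3,r_4)=(0,1,1,2)$. From $S_1=\{0,2,3\}$, products $2$ and $3$
are each chosen with probability $1/2$. From $S_2=\{0,1,3,4\}$, products $1$ and
$4$ are each chosen with probability $1/2$. Thus $R_1=R_2=1$.

The equal mixture of the rankings $(2,4)$ and $(1,3)$ fits the data, and under
it every assortment containing product $2$ earns at most $1$. The equal mixture
of $(1,2)$ and $(4,3)$ also fits the data, and under it every assortment without
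product $2$ earns at most $1$. Hence $\vro=1$.

Now fix $\Prb\in\U$, and let $t$ be the mass that chooses $3$ from $S_1$ and $4$
from $S_2$. Under $\{0,2,3,4\}$, these customers pay $2$ and all others pay at
least $1$, so the revenue is at least $1+t$. Under $\{0,3,4\}$, the customers who
choose $4$ from $S_2$ pay $2$. The mass $1/2-t$ that chooses $3$ from $S_1$ and
$1$ from $S_2$ pays at least $1$, so the revenue is at least $3/2-t$. One of the
two assortments therefore earns at least $5/4$, which shows that
$\Delta\ge1/4$. \qed
\end{example}

\subsection{Reduction to a Budget Uncertainty Set}\label{sec:two:reduction}

Let $A=S_1\setminus S_2$, $B=S_2\setminus S_1$, and $C=S_1\cap S_2$, with typical
elements $a$, $b$, and $c$. Note that $0\in C$. Let $p_i$ and $p'_i$ be the
choice probabilities from $S_1$ and $S_2$. We write $x\wedge y=\min\{x,y\}$,
$x^+=\max\{x,0\}$, and $\bar r=\max_ir_i$. Define
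\[
u_a=p_a,\qquad u_b=p'_b,\qquad u_c=p_c\wedge p'_c,\qquad
\Gamma=1-\sum_{c\in C}(p_c+p'_c-u_c),
\]
and consider the budget set
\[
\Z=\Big\{\bz\in\mathbb R^{S_1\cup S_2}:0\le z_i\le u_i\text{ for all }i,\
\sum_iz_i\le\Gamma\Big\}.
\]
For thresholds $\alpha,\beta\ge0$, let
\[
L(\alpha,\beta;\bz)=L_A(\alpha;\bz)+L_B(\beta;\bz)+\sum_{c\in C}(u_c-z_c)r_c,
\]
where
\begin{align*}
L_A(\alpha;\bz)&=\sum_{a\in A}(u_a-z_a)(r_a-\alpha)^+
 +\sum_{b\in B}z_b(r_b\wedge\alpha)
 +\sum_{c\in C}(p'_c-u_c+z_c)(r_c\wedge\alpha),\\
L_B(\beta;\bz)&=\sum_{b\in B}(u_b-z_b)(r_b-\beta)^+
 +\sum_{a\in A}z_a(r_a\wedge\beta)
 +\sum_{c\in C}(p_c-u_c+z_c)(r_c\wedge\beta).
\end{align*}
The next two lemmas show that $\Delta$ is at most the minimax gap of $L$.

\begin{lemma}\label{lem:ro}
The set $\Z$ is nonempty, and $\vro\ge\min_{\bz\in\Z}L(\alpha,\beta;\bz)$ for all
$\alpha,\beta\ge0$.
\end{lemma}

\begin{proof}
Let $S=C\cup\{a\in A:r_a\ge\alpha\}\cup\{b\in B:r_b\ge\beta\}$ and fix
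$\Prb\in\U$. We find $\bz\in\Z$ with $R(S,\Prb)\ge L(\alpha,\beta;\bz)$.

A customer has \emph{type} $(i,j)$ if she chooses $i$ from $S_1$ and $j$ from
$S_2$. If $i,j\in C$, then $i=j$. Let $\pi_c\le u_c$ be the mass of type $(c,c)$,
and set $z_c=u_c-\pi_c$. These customers pay $r_c$ under $S$. By
inclusion--exclusion, the types in $A\times B$ have total mass
\begin{equation}\label{eq:ab}
1-\sum_{c\in C}(p_c+p'_c-\pi_c)=\Gamma-\sum_{c\in C}z_c.
\end{equation}

Call a customer of type $(a,j)$ with $a\in A$ an \emph{$A$-customer} if either
(i) $a\in S$ and she prefers $a$ to $j$, or (ii) $a\notin S$ and $j\in S$. In
case (i), she pays $r_a\ge\alpha$. In case (ii), we have $r_a<\alpha$, and she
chooses either $j$ or a product in $S\cap A$. In both cases she pays at least
\[
(r_a-\alpha)^++(r_j\wedge\alpha).
\]
Define \emph{$B$-customers} symmetrically. A $B$-customer of type $(i,b)$ pays at
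least $(r_b-\beta)^++(r_i\wedge\beta)$. A customer who meets both definitions is
counted only as an $A$-customer.

Every customer of type $(a,c)$ is an $A$-customer, and every customer of type
$(c,b)$ is a $B$-customer. A customer of type $(a,b)$ is neither only if
$a,b\notin S$, in which case she pays at least
$0=(r_a-\alpha)^++(r_b-\beta)^+$.

Let $z_b$ be the mass of $A$-customers who choose $b$ from $S_2$, and let $z_a$
be the mass of $B$-customers who choose $a$ from $S_1$. These groups are
disjoint and have types in $A\times B$, so \eqref{eq:ab} gives $\bz\in\Z$. The
types $(a,c)$ with a given $c$ have mass $p'_c-u_c+z_c$, and the types $(c,b)$
have mass $p_c-u_c+z_c$. Summing the above bounds over all customers thus gives
exactly $L(\alpha,\beta;\bz)$.
\end{proof}

\begin{lemma}\label{lem:eta}
Every $\bz\in\Z$ satisfies
$\ueta\le\max_{\alpha,\beta\in[0,\bar r]}L(\alpha,\beta;\bz)$.
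\end{lemma}

\begin{proof}
We construct a model in $\U$ under which no assortment earns more than the
right-hand side. Let $\kappa=\Gamma-\sum_iz_i\ge0$. As \emph{favorites}, take
mass $u_a-z_a$ of each $a\in A$. As \emph{fallbacks}, take mass $z_b$ of each
$b\in B$, mass $p'_c-u_c+z_c$ of each $c\in C$, and mass $\kappa$ of a dummy with
revenue zero. Both collections have total mass
$1-\sum_{c\in C}p_c-\sum_{a\in A}z_a$. Sort both by revenue and match them in
that order. Form a second matching in the same way with the roles of $S_1$ and
$S_2$ exchanged.

The model has the following customers.
\begin{itemize}
\item Each pair $(a,j)$ of the first matching, with $j$ not the dummy, gives
customers who list $a$, then the other products of $A$ with revenue less than
$r_j$ in increasing order of revenue, then $j$. They have type $(a,j)$. The
second matching gives customers symmetrically.
\item Each matching assigns mass $\kappa$ of favorites to the dummy. Pair these
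two masses arbitrarily, and give each resulting pair the list $(a,b)$.
\item For each $c\in C$, mass $u_c-z_c$ has the list $(c)$.
\end{itemize}
From $S_1$, the mass choosing $a$ is $(u_a-z_a)+z_a=p_a$, and the mass choosing
$c$ is $(p_c-u_c+z_c)+(u_c-z_c)=p_c$. The check for $S_2$ is symmetric, so the
model lies in $\U$.

Fix an assortment $S$. Let $\hat\alpha$ be the least revenue in $S\cap A$, with
$\hat\alpha=\infty$ if this set is empty. Define the \emph{charge} of a pair
$(a,j)$ of the first matching, including dummy pairs, to be $r_a$ if
$r_a\ge\hat\alpha$ and $r_j\wedge\hat\alpha$ otherwise. Define charges for the
second matching symmetrically.

A customer arising from a non-dummy pair $(a,j)$ pays $r_a$ if $a\in S$. If
$a\notin S$, she pays $\hat\alpha$ when $\hat\alpha<r_j$, and at most $r_j$
otherwise. In each case she pays at most her charge. A customer arising from two
dummy pairs pays at most the sum of their charges. The remaining customers pay
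at most $\sum_{c\in C}(u_c-z_c)r_c$ in total.

Let $\alpha\in[0,\bar r]$ be the largest charge among pairs of the first
matching with $r_a<\hat\alpha$, or zero if there are none. Each such pair has
charge at most $r_j\wedge\alpha$. Because the matching is sorted, each pair with
$r_a\ge\hat\alpha$ has $r_j\ge\alpha$, so its charge is
$r_a\le(r_a-\alpha)^++(r_j\wedge\alpha)$. The total charge of the first matching
is therefore at most $L_A(\alpha;\bz)$. Likewise, the total charge of the second
is at most $L_B(\beta;\bz)$ for some $\beta\in[0,\bar r]$. Hence $S$ earns at
most $L(\alpha,\beta;\bz)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{sec:two:proof}

We use two features of $L$. First, it is separable in $\alpha$ and $\beta$.
Second, the coefficient of $z_i$ has the same form whether $i$ lies in $A$, $B$,
or $C$:
\begin{equation}\label{eq:psi}
L(\alpha,\beta;\bz)=L(\alpha,\beta;\mathbf 0)-\sum_iz_i\psi_{\alpha,\beta}(r_i),
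\qquad\psi_{\alpha,\beta}(r)=r-(r\wedge\alpha)-(r\wedge\beta).
\end{equation}
The function $\psi_{\alpha,\beta}$ satisfies
\begin{equation}\label{eq:sign}
\psi_{\alpha,\beta}(r)=r-\alpha-\beta\ \text{ if }r\ge\alpha+\beta,
\qquad
-\beta\le\psi_{\alpha,\beta}(r)\le0\ \text{ if }0\le r\le\alpha+\beta.
\end{equation}
This suggests spending the budget on the most expensive products first.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Example~\ref{ex:tight}, only the upper bound remains. Define a continuous
path of pairs $(\bz,q)$, parameterized by a compact interval, as follows. Start
at $\bz=\mathbf 0$ and $q=2\bar r$, and decrease $q$. Whenever $q$ reaches the
revenue of some $i\in S_1\cup S_2$, hold $q$ fixed while raising $z_i$ from $0$
to $u_i$. Stop as soon as $q=0$ or $\sum_iz_i=\Gamma$. Along the path, we have
$\bz\in\Z$ and
\begin{equation}\label{eq:greedy}
z_i>0\implies r_i\ge q,\qquad z_i<u_i\implies r_i\le q.
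\end{equation}

Call a point of the path \emph{low} if some maximizer of $L(\cdot,\cdot;\bz)$
over $[0,\bar r]^2$ satisfies $\alpha+\beta\le q$, and \emph{high} if some
maximizer satisfies $\alpha+\beta\ge q$. Every point is low or high, and the
starting point is low. Both sets of points are closed, because $L$ is continuous
and $[0,\bar r]^2$ is compact. There are two cases.

\underline{Case 1}: No point is high. At the end of the path, a maximizer
$(\alpha,\beta)$ satisfies $\alpha+\beta<q$. Thus $q>0$, and so
$\sum_iz_i=\Gamma$. By \eqref{eq:sign} and \eqref{eq:greedy}, the coefficient
$\psi_{\alpha,\beta}(r_i)$ is at least $q-\alpha-\beta>0$ when $z_i>0$, and at
most $q-\alpha-\beta$ when $z_i<u_i$. Hence $\bz$ maximizes
$\sum_iz_i\psi_{\alpha,\beta}(r_i)$ over $\Z$, and by \eqref{eq:psi} it minimizes
$L(\alpha,\beta;\cdot)$. Lemmas~\ref{lem:ro} and \ref{lem:eta} give
$\ueta\le L(\alpha,\beta;\bz)\le\vro$, so $\Delta=0$.

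\underline{Case 2}: Some point is high. By connectedness, some point $(\bz,q)$
is both low and high. There are then maximizers with
$\alpha_1+\beta_1\le q\le\alpha_2+\beta_2$. By separability,
$(\alpha_2,\beta_1)$ is also a maximizer. Comparing $\alpha_2+\beta_1$ with $q$,
we obtain two maximizers that share a coordinate and whose sums lie on either
side of $q$. After exchanging $S_1$ and $S_2$ if necessary, we may write them as
$(\alpha_1,\beta)$ and $(\alpha_2,\beta)$, where
\[
\alpha_1+\beta\le q\le\alpha_2+\beta.
\]
By Lemma~\ref{lem:eta}, their common value is at least $\ueta$. Let
$\theta=\sum_iz_i$. We derive one bound on $\Delta$ from each maximizer.

First, consider $(\alpha_2,\beta)$. For every $\bz'\in\Z$,
\[
L(\alpha_2,\beta;\bz)-L(\alpha_2,\beta;\bz')
=\sum_i(z'_i-z_i)\psi_{\alpha_2,\beta}(r_i).
\]
If $r_i>\alpha_2+\beta$, then $z_i=u_i$ by \eqref{eq:greedy}, so the $i$th term
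is nonpositive. Otherwise the term is at most $\beta z_i$ by \eqref{eq:sign}.
Lemma~\ref{lem:ro} therefore gives
\begin{equation}\label{eq:first}
\Delta\le\beta\theta.
\end{equation}
We are done if $\beta=0$, so assume that $\beta>0$.

Second, consider $(\alpha_1,\beta)$, and raise its second threshold to
$\beta'=q-\alpha_1\ge\beta$. Since $\alpha_1+\beta'=q$, it follows from
\eqref{eq:psi}--\eqref{eq:greedy} that $\bz$ minimizes
$L(\alpha_1,\beta';\cdot)$ over $\Z$. Hence $\vro\ge L(\alpha_1,\beta';\bz)$ by
Lemma~\ref{lem:ro}. Let
\[
\phi(r)=(r\wedge\beta')-(r\wedge\beta)=(r-\beta)^+-(r-\beta')^+\ge0.
\]
Using $p_c\ge u_c$, we obtain
\[
\Delta\le L_B(\beta;\bz)-L_B(\beta';\bz)
\le\sum_{b\in B}u_b\phi(r_b)-\sum_iz_i\phi(r_i).
\]
Set $\rho=\beta/\beta'\in(0,1]$. Then $\phi(r)\le(1-\rho)r$ for all $r\ge0$. If
$z_i>0$, then $r_i\ge q\ge\beta'$, so $\phi(r_i)=(1-\rho)\beta'$. Since
$\sum_{b\in B}u_br_b\le R_2$, we conclude that
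\begin{equation}\label{eq:second}
\Delta\le(1-\rho)(R_2-\beta'\theta).
\end{equation}

Finally, add $1-\rho$ times \eqref{eq:first} to $\rho$ times \eqref{eq:second}.
The terms in $\theta$ cancel because $\beta=\rho\beta'$, which leaves
\[
\Delta\le\rho(1-\rho)R_2\le R^\star/4.\qedhere
\]
\end{proof}

\section{Conclusion and Open Questions}

We showed that the number of past assortments controls how much a belief about
the optimal revenue can add to sales data. Relative to the revenue of the best
past assortment, the largest possible gain is zero with one past assortment,
$1/4$ with two, and asymptotically $m/2$ with $m$.

We have not determined $\Lambda_m$ exactly for any fixed $m\ge3$, and we do not
know whether $m/2-\Lambda_m$ is bounded. Our examples also use products with zero
or negligible revenue. It would be useful to know the maximum value of human
expertise when all revenues lie within a given factor of one another, or when
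the past assortments are nested.

\appendix

\section{Proof of Proposition~\ref{prop:loose}}\label{app:loose}

Let $w=1/(k+1)$. Product $h$ has revenue $k$, product $l$ has revenue $1$, and
products $g_0,\ldots,g_k$, $t_1,\ldots,t_k$, and $y_1,\ldots,y_k$ have revenue
zero. The data are as follows, where $j$ ranges over $1,\ldots,k$.
\begin{center}
\begin{tabular}{ll}
\toprule
Past assortment & Choice probabilities\\
\midrule
$S^0=\{0,l,g_k,y_1,\ldots,y_k\}$ & $w$ for each of $g_k,y_1,\ldots,y_k$\\
$S^1_j=\{0,l,g_0\}\cup\{y_i:i\neq j\}$ & $w$ for each of its $k+1$ products\\
$S^2_j=\{0,h,g_{j-1}\}$ & $w/k$ for $h$ and $1-w/k$ for $g_{j-1}$\\
$S^3_j=\{0,h,g_{j-1},g_j,t_j\}$ & $w/k$ for $t_j$ and $1-w/k$ for $g_{j-1}$\\
\bottomrule
\end{tabular}
\end{center}
The assortments $S^1_j$ and $S^2_j$ earn $w$ and the others earn zero, so
$R^\star=w$. The following two models reproduce the data.
\begin{itemize}
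\item The model $\Prb_1$ puts mass $w$ on $(y_i,g_0,\ldots,g_k)$ for each $i$,
and mass $w/k$ on
\[
(t_j,\ g_j,\ldots,g_k,\ l,\ g_0,\ldots,g_{j-2},\ h,\ g_{j-1})
\]
for each $j$. The latter customers choose $g_k$ from $S^0$ and $l$ from every
$S^1_{j'}$. They choose $h$ from $S^2_j$, $t_j$ from $S^3_j$, and $g_{j'-1}$ from
$S^2_{j'}$ and $S^3_{j'}$ for $j'\neq j$.
\item The model $\Prb_2$ puts mass $w$ on $(y_i,l,g_0,\ldots,g_k)$ for each $i$,
mass $w/k$ on $(t_1,\ldots,t_k,h,g_0,\ldots,g_k)$, and mass $w-w/k$ on
$(g_0,\ldots,g_k)$.
\end{itemize}
If $l\in S$, then $R(S,\Prb_1)\le w$ and $R(S,\Prb_2)\le(k+1)w$. If $l\notin S$,
then $R(S,\Prb_1)\le kw$ and $R(S,\Prb_2)\le w$. Hence $\vro=w$, and the equal
mixture of the two models shows that $\ueta\le(k+2)w/2$.

Now fix any $\Prb\in\U$, and let $\xi$ be the mass that prefers $h$ to $0$. Since
$S^2_j\subset S^3_j$ and $g_{j-1}$ has the same choice probability in both, every
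customer who chooses $g_{j-1}$ from $S^2_j$ also chooses it from $S^3_j$. She
therefore prefers $g_{j-1}$ to $g_j$. A customer who prefers $0$ to $h$ chooses
$g_{j-1}$ from $S^2_j$ for every $j$, so she prefers $g_0$ to $g_k$. If she also
chooses $g_k$ from $S^0$, then she prefers $g_0$ to $l$ and buys $l$ from no
$S^1_j$.

Consider the mass $w$ that buys $l$ from $S^1_j$. By the previous paragraph, at
most $\xi$ of it chooses $g_k$ from $S^0$. None of it chooses $y_i$ from $S^0$
with $i\neq j$, because both assortments contain $y_i$ and $l$. Thus a mass of at
least $w-\xi$ chooses $y_j$ from $S^0$ and prefers $l$ to $0$. These $k$ groups
are disjoint, so
\[
R(\{0,l\},\Prb)+R(\{0,h\},\Prb)\ge k(w-\xi)+k\xi=kw.
\]
It follows that $\ueta\ge kw/2$. Moreover, if $\Prb\in\U_\eta$, then
$R(\{0,l\},\Prb)\le\eta$, and so $R(\{0,h\},\Prb)\ge kw-\eta$. This proves the
last claim with $S=\{0,h\}$. \qed

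\end{document}
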